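\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}_{\varrho}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\gd}{\gamma^{\dagger}}
\newcommand{\ud}{u^{\dagger}}
\newcommand{\est}{(\tilde{\gamma}_{n},\tilde{u}_{n})}

\begin{document}

\title{A short proof of the convergence rate of CDII-PINNs}
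\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short and self-contained proof of the convergence theorem of Duan, Jiao, Lu and Yang for current density impedance imaging with physics-informed neural networks. The whole loss is treated as one least-squares functional, and a single exponential moment bound controls both the sampling and the noise. The approximating networks are built directly from Taylor's formula. No theorem on network approximation, metric entropy or elliptic regularity is used. With the same network sizes, the proof gives a better exponent than the original one. For an admissible choice of the depth and the weight bound, it also removes the boundedness assumption on the networks.
\end{abstract}

\maketitle

\section{Introduction}

Electrical impedance tomography seeks the conductivity of a body from measurements on its surface, and it is notoriously unstable. Current density impedance imaging (CDII) adds interior information, namely the magnitude of the current driven by a known boundary voltage \cite{NTT}.

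Neural networks have been applied to this problem through its weighted least-gradient formulation \cite{JLL}. Duan, Jiao, Lu and Yang \cite{DJLY} instead used physics-informed neural networks (PINNs) \cite{RPK}, with one network for the conductivity and another for the voltage. Their main result \cite[Theorem 4.9]{DJLY} concerns $n$ samples, dimension $d$ and smoothness $s$. It states that, apart from the optimization error, the expected excess risk is
\begin{equation}\label{eq:old}
\cO\big(n^{-\frac{s-\mu}{7d\Lambda}}\big)\quad\text{for each }\mu>0,\qquad\text{where}\quad\Lambda=(4d+s+1)\log^{3}(d+s+1).
\end{equation}
A related analysis of source recovery appears in \cite{DJYZ}, and \cite{JWYZ} surveys the general methodology. We know of no other proof of \eqref{eq:old}.

The proof in \cite{DJLY} has three parts. The error decomposition, modelled on \cite{SH}, uses a ghost sample, a normalized Bernstein inequality and a separate maximal inequality for the noise. The approximation bound combines $H^{2}$-regularity of the forward problem with a theorem of G\"uhring and Raslan \cite[Proposition 4.8]{GR}, whose own proof is long. The statistical bound embeds the networks in balls of smooth functions and estimates the entropy of those balls in $C^{1}$ and $C^{2}$.

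The present paper shortens each part.
\begin{itemize}
\item The error decomposition follows from one exponential moment bound and Jensen's inequality.
\item The approximation bound is proved from scratch. Differences of sigmoids sum exactly to one, and their exponential tails absorb the polynomial growth of a Taylor remainder. Thus the bumps need no sharpening, and near and far cells need no separate treatment.
\item The statistical bound follows from one induction, in which the input and the weights are differentiated together.
\end{itemize}
Beyond elementary inequalities, we use three textbook facts: the trace theorem, the Sobolev extension theorem and the Landau--Kolmogorov inequality. The resulting rate is $\cO(n^{-s/(3d\Lambda)})$, which implies \eqref{eq:old}. The individual devices have precedents, and these are credited after each lemma.

Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:method} rewrites the method in terms of a residual. Section \ref{sec:error} states three lemmas and deduces the rate. Section \ref{sec:conc} concludes, and Section \ref{sec:proofs} contains the remaining proofs.

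\section{Preliminary}\label{sec:prelim}

\subsection{Problem formulation}
Let $U\subset\subset I:=(0,1)^{d}$ be a domain with $C^{\infty}$-boundary. The true conductivity $\gd$ and voltage $\ud$ satisfy
\begin{equation}\label{eq:pde}
\nabla\cdot(\gd\nabla\ud)=0\quad\text{in }U,\qquad\ud=f\quad\text{on }\partial U.
\end{equation}
The function $f$ is known, and $a^{\dagger}=\gd|\nabla\ud|$ is measured with noise. The measures on $U$ and $\partial U$ are normalized to have mass one, which affects only constants.

\subsection{Neural networks}
A network of depth $\cD$ with activation $\varrho$ is a map
\[
\phi=T_{\cD}\circ\varrho\circ T_{\cD-1}\circ\cdots\circ\varrho\circ T_{0}:\R^{d}\to\R,
\]
where each $T_{\ell}$ is affine and $\varrho$ acts on each coordinate. Its weights are the entries of all the matrices and bias vectors. For $\cS\in\mathbb{N}_{+}$ and $\cB\geq1$, the class $\cN(\cD,\cS,\cB)$ consists of the networks of depth at most $\cD$ that have at most $\cS$ nonzero weights, all lying in $[-\cB,\cB]$.

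The positive constants $C$ and $c$ may change from line to line. They may depend on $d$, $U$, $\varrho$, $\cD$, $\gd$, $\ud$, the smoothness $s$ and the noise level $\delta$. They never depend on $n$, $\cS$, $\cB$, or the bounds $B_{\gamma}$, $B_{u}$ introduced below.

\section{Method}\label{sec:method}

Let $(X_{i},\bar{X}_{i},\xi_{i})$, $1\leq i\leq n$, be independent copies of $(X,\bar{X},\xi)$, with $n\geq2$. Here $X$ is uniform on $U$ and $\bar{X}$ is uniform on $\partial U$. The noise $\xi$ is independent of $Z=(X,\bar{X})$ and sub-Gaussian:
\begin{equation}\label{eq:noise}
\E e^{t\xi}\leq e^{\delta^{2}t^{2}/2}\quad\text{for all }t\in\R.
\end{equation}
In particular, $\E\xi=0$ and $\E|\xi|\leq\delta$. One observes $Z_{i}=(X_{i},\bar{X}_{i})$ and $Y_{i}=a^{\dagger}(X_{i})+\xi_{i}$. As in the error analysis of \cite{DJLY}, the regularization parameter is zero, so CDII-PINNs minimize
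\[
L_{n}(\gamma,u)=\frac{1}{n}\sum_{i=1}^{n}\Big\{\big(Y_{i}-\gamma|\nabla u|(X_{i})\big)^{2}+\big(\nabla\cdot(\gamma\nabla u)(X_{i})\big)^{2}+(u-f)^{2}(\bar{X}_{i})\Big\}
\]
over a product $\cF_{\gamma}\times\cF_{u}$ of network classes.

We collect the three terms in one $\R^{3}$-valued residual
\[
r_{\gamma,u}(x,\bar{x})=\Big((\gamma|\nabla u|-a^{\dagger})(x),\ \nabla\cdot(\gamma\nabla u)(x),\ (u-f)(\bar{x})\Big).
\]
Write $r^{(1)}$ for the first component of $r$, and $\|r\|_{p}$ for the norm of $|r|$ in $L^{p}(U\times\partial U)$. Then
\begin{equation}\label{eq:F}
L_{n}(\gamma,u)=F_{n}(r_{\gamma,u})+\frac{1}{n}\sum_{i=1}^{n}\xi_{i}^{2},\qquad
F_{n}(r):=\frac{1}{n}\sum_{i=1}^{n}\Big\{|r(Z_{i})|^{2}-2\xi_{i}r^{(1)}(Z_{i})\Big\}.
\end{equation}
By \eqref{eq:pde}, $r_{\gd,\ud}=0$. Moreover, for $p\in\{2,\infty\}$,
\begin{equation}\label{eq:lip}
\|r_{\gamma,u}-r_{\gamma',u'}\|_{p}\leq C\|\gamma-\gamma'\|_{W^{1,\infty}}\|u'\|_{W^{2,p}}+C\big(1+\|\gamma\|_{W^{1,\infty}}\big)\|u-u'\|_{W^{2,p}},
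\end{equation}
where the Sobolev norms are taken on $U$. To see this, pass through the pair $(\gamma,u')$. Use $\big||\nabla u|-|\nabla u'|\big|\leq|\nabla(u-u')|$ in the first component, bilinearity in the second, and the trace theorem in the third.

\section{Error analysis}\label{sec:error}

Let $\est$ be an estimator with values in $\cF_{\gamma}\times\cF_{u}$, and let $\tilde{r}$ be its residual. The expected excess risk and the optimization error of \cite{DJLY} are
\[
R\est=\E\|\tilde{r}\|_{2}^{2},\qquad\Delta_{n}=\E\Big[L_{n}\est-\inf_{\cF_{\gamma}\times\cF_{u}}L_{n}\Big].
\]
The noise model \eqref{eq:noise} and the first assumption below hold throughout. The second assumption is used only where it is named.

\begin{assumption}[Regularity]\label{ass:reg}
For some $s\in\mathbb{N}_{+}$, we have $\gd\in C^{s+1}(\bar{U})$ and $\ud\in H^{s+2}(U)\cap W^{2,\infty}(U)$. The activation $\varrho$ and its first three derivatives are continuous and bounded. There are numbers $\varrho_{-}<\varrho_{+}$ with $|\varrho(\pm t)-\varrho_{\pm}|\leq Ce^{-ct}$ for $t\geq0$.
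\end{assumption}

\begin{assumption}[Boundedness]\label{ass:bound}
The numbers $B_{\gamma},B_{u}\geq1$ satisfy $\|\gamma\|_{W^{1,\infty}(U)}\leq B_{\gamma}$ for all $\gamma\in\cF_{\gamma}$ and $\|u\|_{W^{2,\infty}(U)}\leq B_{u}$ for all $u\in\cF_{u}$.
\end{assumption}

Both follow from the hypotheses of \cite[Theorem 4.9]{DJLY}. The condition $\ud\in W^{2,\infty}(U)$ is part of the boundedness assumption there. The activation there is also exponential PU-admissible, which requires that either $\varrho$ or $\varrho'$ converge exponentially at $\pm\infty$, with the larger limit at $+\infty$. The second alternative is impossible for bounded $\varrho$.

Put $\cR=\{r_{\gamma,u}:(\gamma,u)\in\cF_{\gamma}\times\cF_{u}\}$ and $K=1+\sup_{r\in\cR}\|r\|_{\infty}$. Let $J$ be the least number of sets of $\|\cdot\|_{\infty}$-diameter at most $1/n$ whose union is $\cR$.

\begin{lemma}[Error decomposition]\label{lem:dec}
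Every estimator with values in $\cF_{\gamma}\times\cF_{u}$ satisfies
\[
R\est\leq4\inf_{r\in\cR}\|r\|_{2}^{2}+\frac{4(K^{2}+4\delta^{2})\log J+10K+8\delta}{n}+4\Delta_{n}.
\]
\end{lemma}

See Section \ref{sec:proof:dec} for the proof. Deriving fast rates from an exponential moment of the excess loss is a known principle \cite{Zhang,vE}. Here it applies to the entire physics-informed loss at once, because the true residual vanishes.

\subsection{Approximation error}
Set
\[
\cD_{0}=1+\lceil\log_{2}(d+s+1)\rceil,\qquad\kappa=\frac{2s+3d+4}{d}.
\]

\begin{lemma}[Approximation error]\label{lem:app}
For every sufficiently large $\cS$, there are $\gamma^{*},u^{*}\in\cN(\cD_{0},\cS,\cS^{\kappa})$ such that $\|r_{\gamma^{*},u^{*}}\|_{2}^{2}\leq C\cS^{-2s/d}$.
\end{lemma}

See Section \ref{sec:proof:app} for the proof. Its closest predecessors are \cite{GR,DLM}. From them we take the plan of localizing Taylor polynomials, averaged as in \cite{DS}, and of multiplying by finite differences of $\varrho$. Both papers sharpen the bumps as the mesh is refined, which in \cite{GR} causes the loss $\mu$. We keep the shape of the bumps fixed, as in the operators of Costarelli and Spigler \cite{CS}, and integrate the Taylor remainder against their tails. Approximation rates without this loss are also obtained in \cite{LWWZ} for the $L^{2}$ and $L^{\infty}$ norms, and in \cite{FW} for $H^{m}$ norms. Those results require $C^{\infty}$ activations, whereas ours need only be $C^{3}$.

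\subsection{Statistical error}

\begin{lemma}[Statistical error]\label{lem:sta}
If $\cF_{\gamma},\cF_{u}\subseteq\cN(\cD,\cS,\cB)$, then
\[
\log J\leq C\cS\log(n\cS\cB)\qquad\text{and}\qquad K\leq C(\cS\cB)^{2\cD+2}.
\]
Under Assumption \ref{ass:bound}, one also has $K\leq CB_{\gamma}B_{u}$.
\end{lemma}

See Section \ref{sec:proof:sta} for the proof. We cover the weights, as in \cite{JLLWY,JLL}. This route was set aside in \cite{DJLY} because the Lipschitz estimates are laborious. They become short once the network is viewed as a single $C^{3}$ function of its input and its weights.

\subsection{Convergence rate}

\begin{theorem}[Convergence rate]\label{thm:rate}
Let \eqref{eq:noise} and Assumption \ref{ass:reg} hold. Take $\cF_{\gamma}=\cF_{u}=\cN(\cD,\cS,\cB)$ with a fixed depth $\cD\geq\cD_{0}$ and with
\begin{equation}\label{eq:sizes}
\cS\asymp n^{\frac{1}{6\Lambda}},\qquad\cS^{\kappa}\leq\cB=\cO\big(n^{\frac{s+7d}{3d\Lambda}}\big).
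\end{equation}
For all large $n$, every estimator with values in $\cF_{\gamma}\times\cF_{u}$ obeys the following bounds, where $C$ may also depend on the constants implicit in \eqref{eq:sizes}.
\begin{enumerate}[(i)]
\item Under Assumption \ref{ass:bound},
\[
R\est\leq C\big(1+B_{\gamma}^{2}B_{u}^{2}n^{-1/2}\big)n^{-\frac{s}{3d\Lambda}}+4\Delta_{n}.
\]
\item If $d\geq2$, $\cD=\cD_{0}$ and $\cB=\cS^{\kappa}$, then, without Assumption \ref{ass:bound},
\[
R\est\leq Cn^{-\frac{s}{3d\Lambda}}+4\Delta_{n}.
\]
\end{enumerate}
\end{theorem}

The two powers of $n$ in \eqref{eq:sizes} are those of \cite{DJLY}. The second is of order $\cS^{2s/d+14}$, while $\kappa\leq2s/d+7$, so the weight bound prescribed there is allowed. Since $s/3>(s-\mu)/7$, part (i) contains \cite[Theorem 4.9]{DJLY} for every $\mu>0$. The condition $d\geq2$ in part (ii) is a standing assumption of that paper.

\begin{proof}
Whenever $\cD\geq\cD_{0}$, $\cB\geq\cS^{\kappa}$ and $\cS$ is large, the three lemmas give
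\begin{equation}\label{eq:master}
R\est\leq C\cS^{-2s/d}\Big(1+\frac{K^{2}\cS^{1+2s/d}\log(n\cS\cB)}{n}\Big)+4\Delta_{n}.
\end{equation}
By \eqref{eq:sizes}, $\cS^{-2s/d}\asymp n^{-s/(3d\Lambda)}$ and $\log(n\cS\cB)\leq C\log n$.

(i) Since $1+2s/d<2\Lambda$, we have $\cS^{1+2s/d}\log n\leq Cn^{1/2}$. Now use $K\leq CB_{\gamma}B_{u}$.

(ii) For $d\geq2$, both $\kappa+1$ and $1+2s/d$ are at most $s+6$. Lemma \ref{lem:sta} therefore gives
\[
K^{2}\cS^{1+2s/d}\leq C\cS^{(s+6)(4\cD_{0}+5)}.
\]
As $n\asymp\cS^{6\Lambda}$, it suffices to show that this exponent is less than $6\Lambda$. Put $q=d+s+1\geq4$, so that $6\Lambda\geq6(s+9)\log^{3}q$. If $q=4$, then $s=1$ and $\cD_{0}=3$, and indeed $119<60\log^{3}4$. If $q\geq5$, then $4\cD_{0}+5\leq13+4\log_{2}q<6\log^{3}q$. The last inequality holds at $q=5$, and the ratio of its left side to its right side decreases in $q$.
\end{proof}

\begin{remark}
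Two points concern the reading of \cite[Theorem 4.9]{DJLY}. First, that paper neglects the optimization error by convention, and we have displayed it. It vanishes for an empirical risk minimizer. It cannot be omitted for arbitrary estimators, as the constant estimator $(0,0)$ shows.

Second, $\cN(\cD,\cS,\cB)$ contains the constant function $\cB$. Hence $B_{\gamma}$ and $B_{u}$ cannot stay fixed for the full class as $\cB\to\infty$. Part (ii) resolves this for the full class, at the stated depth and weight bound. Alternatively, one can impose fixed bounds as constraints on the networks. The next corollary covers this reading for all the depths and sizes in Theorem \ref{thm:rate}.
\end{remark}

\begin{corollary}[Constrained classes]\label{cor:con}
Fix sufficiently large constants $B_{\gamma}$ and $B_{u}$. Let $\cF_{\gamma}$ and $\cF_{u}$ consist of those networks in $\cN(\cD,\cS,\cB)$ that satisfy the respective bounds of Assumption \ref{ass:bound}. Then Theorem \ref{thm:rate}(i) remains true. If one takes instead $\cD=\cD_{0}$, $\cS\asymp(n/\log n)^{d/(2s+d)}$ and $\cB=\cS^{\kappa}$, then for large $n$
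\[
R\est\leq CB_{\gamma}^{2}B_{u}^{2}\Big(\frac{\log n}{n}\Big)^{\frac{2s}{2s+d}}+4\Delta_{n}.
\]
\end{corollary}

See Section \ref{sec:proof:con} for the proof.

\section{Conclusions}\label{sec:conc}

The convergence of CDII-PINNs follows from an exponential moment, Taylor's formula and a count of weights. The differential equation enters only through the vanishing of the true residual and elementary bounds such as \eqref{eq:lip}. As in \cite{DJLY}, the result controls the excess risk. An error bound for the conductivity itself would require a stability estimate in addition.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the error decomposition}\label{sec:proof:dec}

\begin{proof}[Proof of Lemma \ref{lem:dec}]
Put $\lambda=(K^{2}+4\delta^{2})^{-1}$ and $V(r)=\frac{1}{4}\|r\|_{2}^{2}-F_{n}(r)$.

\noindent\emph{Step 1.} Fix $r\in\cR$. We condition on $Z$ and apply \eqref{eq:noise}, noting that $2\lambda^{2}\delta^{2}\leq\lambda/2$. Since $e^{-t}\leq1-t/2$ on $[0,1]$, we obtain
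\[
\E e^{-\lambda|r(Z)|^{2}+2\lambda\xi r^{(1)}(Z)}\leq\E e^{-\lambda|r(Z)|^{2}/2}\leq1-\frac{\lambda}{4}\|r\|_{2}^{2}\leq e^{-\lambda\|r\|_{2}^{2}/4}.
\]
By independence, $\E e^{n\lambda V(r)}\leq1$.

\noindent\emph{Step 2.} Choose one element $r_{j}$ from each of the $J$ sets that make up $\cR$. Jensen's inequality gives
\[
\E\max_{j}V(r_{j})\leq\frac{1}{n\lambda}\log\sum_{j}\E e^{n\lambda V(r_{j})}\leq\frac{\log J}{n\lambda}.
\]
If $r$ lies in the same set as $r_{j}$, then $|V(r)-V(r_{j})|\leq\frac{1}{n}\big(\frac{5}{2}K+\frac{2}{n}\sum_{i}|\xi_{i}|\big)$. Hence
\[
\E V(\tilde{r})\leq\frac{\lambda^{-1}\log J+\frac{5}{2}K+2\delta}{n}.
\]
By \eqref{eq:F}, each fixed $r\in\cR$ satisfies $\E F_{n}(\tilde{r})\leq\E F_{n}(r)+\Delta_{n}=\|r\|_{2}^{2}+\Delta_{n}$. Insert the last two bounds into $\E\|\tilde{r}\|_{2}^{2}=4\E F_{n}(\tilde{r})+4\E V(\tilde{r})$.
\end{proof}

\subsection{Proof of the approximation error bound}\label{sec:proof:app}

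\begin{lemma}\label{lem:net}
Let $k\in\{1,2\}$, $m=s+k$, $N\in\mathbb{N}_{+}$ and $v\in H^{m}(\R^{d})$. There is a network $\phi$ of depth $\cD_{0}$ such that
\[
\|v-\phi\|_{W^{k,p}(I)}\leq CN^{-s}\|v\|_{W^{m,p}(\R^{d})}
\]
for each $p\in\{2,\infty\}$ for which the right side is finite. It has at most $CN^{d}$ nonzero weights, each bounded by $C(1+\|v\|_{H^{m}(\R^{d})})N^{d\kappa}$. Here $C$ depends only on $d$, $s$ and $\varrho$.
\end{lemma}

\begin{proof}
\emph{Step 1: an exact partition of unity.} Let $\sigma=(\varrho-\varrho_{-})/(\varrho_{+}-\varrho_{-})$. Then
\begin{equation}\label{eq:tails}
|\sigma^{(j)}(t)|\leq Ce^{ct},\qquad|(1-\sigma)^{(j)}(t)|\leq Ce^{-ct}\qquad(t\in\R,\ j=0,1,2).
\end{equation}
For $j=0$ this is Assumption \ref{ass:reg}. For $j=1,2$ it follows from the Landau--Kolmogorov inequality $\|g^{(j)}\|_{\infty}\leq C\|g\|_{\infty}^{1-j/3}\|g'''\|_{\infty}^{j/3}$ on the half-lines $(-\infty,t]$ and $[t,\infty)$.

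Set $\sigma_{0}=1$, $\sigma_{N}=0$, and $\sigma_{l}(t)=\sigma(Nt-l)$ for $0<l<N$. The functions
\[
\psi_{l}=\sigma_{l}-\sigma_{l+1}=(1-\sigma_{l+1})-(1-\sigma_{l}),\qquad0\leq l<N,
\]
sum to one. For $t\in[0,1]$ and every $0\leq l\leq N$, the $j$th derivatives of $\sigma_{l}$ and $1-\sigma_{l}$ are bounded by $CN^{j}e^{c(Nt-l)}$ and $CN^{j}e^{-c(Nt-l)}$, respectively. This is immediate for $l\in\{0,N\}$ and is \eqref{eq:tails} otherwise. The two expressions for $\psi_{l}$ thus give $|\psi_{l}^{(j)}(t)|\leq CN^{j}e^{-c|Nt-l|}$.

For $l\in\{0,\ldots,N-1\}^{d}$, put $\Psi_{l}(x)=\prod_{i}\psi_{l_{i}}(x_{i})$ and $I_{l}=(l+I)/N$. Then $\sum_{l}\Psi_{l}=1$ and
\begin{equation}\label{eq:bump}
|\partial^{\beta}\Psi_{l}(x)|\leq CN^{|\beta|}e^{-cN|x-y|}\qquad(x\in I,\ y\in I_{l},\ |\beta|\leq2).
\end{equation}

\noindent\emph{Step 2: Taylor's formula.} Define
\[
v_{N}(x)=\sum_{l}\Psi_{l}(x)\,N^{d}\int_{I_{l}}P_{y}(x)\,dy,\qquad P_{y}(x)=\sum_{|\alpha|<m}\frac{\partial^{\alpha}v(y)}{\alpha!}(x-y)^{\alpha}.
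\]
For $|\beta|\leq k$, let $E_{\beta}(x,y)=\partial^{\beta}v(x)-\partial^{\beta}P_{y}(x)$. This is the Taylor remainder of $\partial^{\beta}v$, so
\[
E_{\beta}(x,x-z)=\sum_{|\alpha|=m-|\beta|}\frac{|\alpha|}{\alpha!}z^{\alpha}\int_{0}^{1}t^{|\alpha|-1}\partial^{\alpha+\beta}v(x-tz)\,dt.
\]
The identity is classical for smooth $v$, and by density it holds for almost every $(x,z)$ when $v\in H^{m}(\R^{d})$. Its right side has $L^{p}$-norm in $x$ at most $C|z|^{m-|\beta|}\|v\|_{W^{m,p}(\R^{d})}$.

Because $\sum_{l}\Psi_{l}=1$, we have $v-v_{N}=\sum_{l}N^{d}\int_{I_{l}}\Psi_{l}\,(v-P_{y})\,dy$. For $|\nu|\leq k$, Leibniz's rule and \eqref{eq:bump} give, almost everywhere in $I$,
\[
|\partial^{\nu}(v-v_{N})(x)|\leq C\sum_{\beta\leq\nu}N^{d+k-|\beta|}\int_{\R^{d}}e^{-cN|z|}|E_{\beta}(x,x-z)|\,dz.
\]
Since $\int e^{-cN|z|}|z|^{m-|\beta|}dz\leq CN^{-d-m+|\beta|}$, Minkowski's inequality yields
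\begin{equation}\label{eq:taylor}
\|v-v_{N}\|_{W^{k,p}(I)}\leq CN^{-s}\|v\|_{W^{m,p}(\R^{d})}.
\end{equation}
Expanding the powers of $x-y$, we can also write
\begin{equation}\label{eq:coef}
v_{N}=\sum_{l}\sum_{|\alpha|<m}c_{l,\alpha}\,x^{\alpha}\Psi_{l},\qquad\sum_{l,\alpha}|c_{l,\alpha}|\leq CN^{d}\|v\|_{W^{m,1}(I)}\leq CN^{d}\|v\|_{W^{m,p}(\R^{d})}.
\end{equation}

\noindent\emph{Step 3: products.} Being bounded and nonconstant, $\varrho$ is not affine. Fix $t_{0}$ with $\varrho''(t_{0})\neq0$. For $0<h\leq1$ and functions $g_{1},g_{2}$, set
\[
g_{1}\odot g_{2}=\frac{\varrho(t_{0}+hg_{1}+hg_{2})-\varrho(t_{0}+hg_{1})-\varrho(t_{0}+hg_{2})+\varrho(t_{0})}{h^{2}\varrho''(t_{0})}.
\]
We use the norm $\|g\|_{*}=\max_{|\nu|\leq2}N^{-|\nu|}\|\partial^{\nu}g\|_{L^{\infty}(I)}$, which satisfies $\|g_{1}g_{2}\|_{*}\leq4\|g_{1}\|_{*}\|g_{2}\|_{*}$. Write $\varrho(t_{0}+t)$ as its quadratic Taylor polynomial plus $\omega(t)$. The polynomial contributes exactly $g_{1}g_{2}$ to $g_{1}\odot g_{2}$. As $|\omega^{(j)}(t)|\leq C|t|^{3-j}$ for $j\leq2$, the chain rule gives $\|\omega(hg)\|_{*}\leq Ch^{3}\|g\|_{*}^{3}$. Therefore
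\begin{equation}\label{eq:prod}
\|g_{1}\odot g_{2}-g_{1}g_{2}\|_{*}\leq Ch\big(\|g_{1}\|_{*}+\|g_{2}\|_{*}\big)^{3}.
\end{equation}

Since $d+|\alpha|\leq d+s+1\leq2^{\cD_{0}-1}$, each $x^{\alpha}\Psi_{l}$ is a product of $2^{\cD_{0}-1}$ factors of the form $1$, $\psi_{l_{i}}(x_{i})$ or $x_{i}$. Every factor has $\|\cdot\|_{*}\leq C$. The first two kinds are networks of depth one, and we replace $x_{i}$ by the depth-one network $x_{i}\odot1$. Now multiply the factors with $\odot$ along a balanced binary tree. Applying \eqref{eq:prod} to these replacements and at each of the $\cD_{0}-1$ levels, we obtain a network $\Pi_{l,\alpha}$ of depth $\cD_{0}$, with at most $C$ neurons, such that
\[
\|\Pi_{l,\alpha}-x^{\alpha}\Psi_{l}\|_{*}\leq Ch.
\]
The weights of its first affine map are $\cO(N)$, and those of its last are $\cO(h^{-2})$. The others are $\cO(h^{-1})$, since the output weights of a subnetwork are multiplied by $h$ when they enter the next $\odot$.

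Place these networks side by side to form $\phi=\sum_{l,\alpha}c_{l,\alpha}\Pi_{l,\alpha}$, and take $h=N^{-s-d-2}$. By \eqref{eq:coef},
\[
\|\phi-v_{N}\|_{W^{2,\infty}(I)}\leq CN^{2}h\sum_{l,\alpha}|c_{l,\alpha}|\leq CN^{-s}\|v\|_{W^{m,p}(\R^{d})}.
\]
Together with \eqref{eq:taylor}, this is the error bound. The network $\phi$ has at most $CN^{d}$ nonzero weights. Each is at most $C(1+\|v\|_{H^{m}(\R^{d})})N^{d}h^{-2}$ in absolute value, and $N^{d}h^{-2}=N^{d\kappa}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:app}]
There is a single extension operator that is bounded from $W^{j,p}(U)$ to $W^{j,p}(\R^{d})$ for all integers $j\geq0$ and all $1\leq p\leq\infty$ \cite[Chapter VI, Theorem 5]{Stein}. Extend $\gd$ and $\ud$ by it. Apply Lemma \ref{lem:net} to $\gd$ with $(k,p)=(1,\infty)$, and to $\ud$ with $(k,p)=(2,2)$. This gives networks with
\[
\|\gamma^{*}-\gd\|_{W^{1,\infty}(U)}+\|u^{*}-\ud\|_{H^{2}(U)}\leq CN^{-s}.
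\]
In particular $\|\gamma^{*}\|_{W^{1,\infty}(U)}\leq C$, so \eqref{eq:lip} with $(\gamma',u')=(\gd,\ud)$ gives $\|r_{\gamma^{*},u^{*}}\|_{2}\leq CN^{-s}$.

For some constant $C_{0}\geq1$, both networks have at most $C_{0}N^{d}$ nonzero weights, bounded by $C_{0}N^{d\kappa}\leq(C_{0}N^{d})^{\kappa}$. For $\cS\geq C_{0}$, take $N=\lfloor(\cS/C_{0})^{1/d}\rfloor$.
\end{proof}

\subsection{Proof of the statistical error bound}\label{sec:proof:sta}

\begin{proof}[Proof of Lemma \ref{lem:sta}]
Put $M=\cS\cB$, and consider the networks of one fixed depth, at most $\cD$. In each hidden layer, at most $\cS$ neurons have a nonzero outgoing weight. Delete the others and pad with zero weights, so that every hidden layer has width $\cS$. Each network is then $\Phi(\cdot,\theta)$ for one fixed function $\Phi$. Here $\theta\in[-\cB,\cB]^{Q}$ has at most $\cS$ nonzero entries, and $Q\leq C\cS^{2}$.

\noindent\emph{Step 1.} Let $\partial^{j}$ stand for any partial derivative of order $j$ in the joint variable $(x,\theta)\in I\times[-\cB,\cB]^{Q}$. We claim that the inputs $y$ and the outputs $z$ of $T_{\ell}$ satisfy
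\[
|\partial^{j}y|\leq CM^{j\ell},\qquad|\partial^{j}z|\leq CM^{j\ell+1}\qquad(0\leq j\leq3).
\]
The first bound is clear for $\ell=0$. At each layer it implies the second by Leibniz's rule, because $z=\sum_{i}w_{i}y_{i}+b$ has at most $\cS+d$ summands, and $w_{i}$ and $b$ are coordinates of $\theta$. The inputs of the next layer are the bounded functions $\varrho(z)$. For $j\geq1$, $\partial^{j}\varrho(z)$ is a sum of at most five terms
\[
\varrho^{(a)}(z)\,\partial^{j_{1}}z\cdots\partial^{j_{a}}z,\qquad a\leq j,\quad j_{1}+\cdots+j_{a}=j.
\]
Each is bounded by $CM^{j\ell+a}\leq CM^{j(\ell+1)}$, which closes the induction. Thus
\begin{equation}\label{eq:joint}
|\partial^{j}\Phi|\leq CM^{j\cD+1}\qquad(0\leq j\leq3).
\end{equation}
Both bounds on $K$ now follow from
\[
\|r_{\gamma,u}\|_{\infty}\leq C\big(1+\|u\|_{L^{\infty}}+\|\gamma\|_{W^{1,\infty}}\|u\|_{W^{1,\infty}}+\|\gamma\|_{L^{\infty}}\|u\|_{W^{2,\infty}}\big).
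\]

\noindent\emph{Step 2.} Round the entries of $\theta$ toward zero to multiples of $\eta>0$. Group together the networks that have the same depth and the same rounded vector. That vector has at most $\cS$ nonzero entries, so there are at most $G=(\cD+1)\big(C\cS^{2}(2\cB/\eta+1)\big)^{\cS}$ groups.

Two weight vectors in one group are within $2\cS\eta$ in $\ell^{1}$. By \eqref{eq:joint} and the mean value theorem, their networks are within $CM^{3\cD+2}\eta$ in $W^{2,\infty}(U)$. Let $\gamma$ range over one group and $u$ over one group. By \eqref{eq:lip} and \eqref{eq:joint}, the residuals form a set of $\|\cdot\|_{\infty}$-diameter at most $C_{1}M^{5\cD+3}\eta$ for some constant $C_{1}$. Taking $\eta=(C_{1}nM^{5\cD+3})^{-1}$ gives $\log J\leq2\log G\leq C\cS\log(nM)$.
\end{proof}

\subsection{Proof of the rate for constrained classes}\label{sec:proof:con}

\begin{proof}[Proof of Corollary \ref{cor:con}]
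Lemmas \ref{lem:dec} and \ref{lem:sta} apply to subclasses. So \eqref{eq:master} remains true once the networks in Lemma \ref{lem:app} can be chosen to satisfy the constraints. We have already seen that $\|\gamma^{*}\|_{W^{1,\infty}(U)}\leq C$.

For the voltage, take a real Schwartz function $\chi$ whose Fourier transform equals one near the origin. Let $v$ be the convolution of the extended $\ud$ with $N^{d}\chi(N\,\cdot)$. Plancherel's identity gives $\|v\|_{H^{s+2}}\leq C$ and $\|v-\ud\|_{H^{2}}\leq CN^{-s}$ on $\R^{d}$. Putting the derivatives beyond the second on the kernel gives $\|v\|_{W^{2,\infty}}\leq C$ and $\|v\|_{W^{s+2,\infty}}\leq CN^{s}$. Let $u^{*}$ be the network of Lemma \ref{lem:net} for this $v$ and $k=2$. The cases $p=2$ and $p=\infty$ give, respectively,
\[
\|u^{*}-\ud\|_{H^{2}(U)}\leq CN^{-s}\qquad\text{and}\qquad\|u^{*}\|_{W^{2,\infty}(U)}\leq C.
\]
The rest of the proof of Lemma \ref{lem:app} is unchanged. Hence \eqref{eq:master} holds with $K\leq CB_{\gamma}B_{u}$ as soon as $B_{\gamma}$ and $B_{u}$ exceed a constant. Both assertions follow by substituting the respective sizes.
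\end{proof}

\end{document}
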